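# Learning under Unknown Covariate Shift at Second-Order Cost via Loss Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn under covariate shift when the likelihood ratio is unknown. Suppose that a problem with bounded loss can be learned to excess risk $\varepsilon$ from $k\ge 1/\varepsilon$ examples without shift, and that the ratio is close to a member of a finite class $\mathcal W$ of functions bounded by $B$. Importance weighting spends on the order of $B\log|\mathcal W|/\varepsilon^2$ further examples on estimating the ratio. We show that $B\log|\mathcal W|/\varepsilon$ is enough, for every learnable problem. Our algorithm reaches target excess risk $O(\varepsilon)$ from $\widetilde O(Bk)+O(B\log|\mathcal W|/\varepsilon)$ labeled source and unlabeled target examples. It needs no model for the labels, no convexity, and no uniform convergence. The second term is optimal even with two hypotheses, and weighted empirical risk minimization cannot attain it with weights computed from covariates. The proof rests on a structural theorem: learnability alone bounds the metric entropy of the nearly optimal hypotheses.

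## 1 Introduction

The general learning setting describes a learning problem by a hypothesis class $\mathcal H$ and a bounded loss $\ell$ (Vapnik, 1995; Shalev-Shwartz et al., 2010). A learner receives independent examples from an unknown distribution, and must return a hypothesis whose expected loss is nearly the smallest in $\mathcal H$. Agnostic classification, regression and stochastic convex optimization are all of this form.

Often, however, labeled examples come from a source distribution $P$, while the risk is measured under a target distribution $Q$ for which only covariates are observed. Under *covariate shift* (Shimodaira, 2000), the likelihood ratio $w=dQ/dP$ depends on the covariates alone. If $w$ is known and bounded by $B$, rejection sampling turns $O(Bk)$ source examples into $k$ target examples, so any learner can be transferred (Zadrozny, 2004).

When $w$ is unknown, the usual remedy is to fit it within a class $\mathcal W$ and proceed as if the fit were exact. The $L^1$ error of the fit is then added to the excess risk. Making that error $\varepsilon$ takes on the order of $B\log|\mathcal W|/\varepsilon^2$ examples, which can far exceed the cost of the learning problem. Doubly robust methods tolerate a rougher fit, but their learning guarantees require a second model that accurately predicts the conditional loss. An agnostic learner has no such model. This raises a basic question:

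> *What is the sample cost of not knowing the likelihood ratio, for an arbitrary learnable problem with arbitrary labels?*

We show that the worst-case additional cost is of order $B\log|\mathcal W|/\varepsilon$. Our algorithm fits the ratio only to Hellinger distance $O(\sqrt\varepsilon)$. It then uses unlabeled target data to correct the fit in the directions that affect the choice of hypothesis.

Our contributions are as follows.

- We convert any learner that uses $k\ge1/\varepsilon$ examples into a learner under unknown covariate shift that uses $\widetilde O(Bk)+O(B\log|\mathcal W|/\varepsilon)$ examples. The excess risk grows by a constant factor (Theorem 4).
- We prove that in every learnable problem, the hypotheses with excess risk at most $r$ have metric entropy $\widetilde O(kr^2/\rho^2)$ at all scales $\rho$ above roughly $\sqrt r$ (Theorem 2). This holds even when uniform convergence fails.
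- We show that $\Omega(B\log|\mathcal W|/\varepsilon)$ source examples are necessary, even if the target covariate distribution is known (Theorem 6). We also show that importance weighting can require $\Omega(\log|\mathcal W|/\varepsilon^2)$ examples, however the weights are computed from the covariates (Proposition 7).

Section 2 sets up the problem. Section 3 explains the ideas and gives the algorithm. Section 4 states the results, first without shift and then with it. The proofs are in the appendix.

### 1.1 Related work

We discuss the nearest results here. Appendix A credits the techniques used in the proofs.

Cortes et al. (2010) give learning bounds for importance weighting with known weights, and Cortes et al. (2008) bound the effect of errors in the weights. Adil and Błasiok (2025) give end-to-end guarantees for estimating the target mean of an arbitrary bounded function, and Liu et al. (2026) give them for kernel regression. These guarantees proceed through an accurate estimate of the ratio. Kim et al. (2022) avoid estimating the ratio by using a predictor that is multiaccurate with respect to the ratio class. Their error is of the order of the multiaccuracy error, which for a finite class is again $\sqrt{\log|\mathcal W|/n}$.

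Doubly robust estimators (Robins et al., 1994) have been applied to covariate shift by Reddi et al. (2015). They also underlie the learning guarantees of Athey and Wager (2021) and Foster and Syrgkanis (2023). There the nuisance error is of second order provided that both nuisance functions can be estimated.

Closest to our rate is the work of Gu et al. (2026); see also Gu (2026). For scalar parameters such as the coefficient of a partially linear model, they show that the stochastic error of a single learnable nuisance function enters quadratically, and that this is optimal. A scalar guarantee of this type extends to a finite hypothesis class by a union bound, at a cost of $\log|\mathcal H|/\varepsilon^2$. For general learnable problems this route is unavailable, because the risks cannot be estimated uniformly by sample averages even without shift (Shalev-Shwartz et al., 2010; Feldman, 2016).

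Our structural results build on Shalev-Shwartz et al. (2010), who showed that learnability forces the minimal empirical risk to converge to the minimal risk. Carmon et al. (2024) showed that empirical risk minimization (ERM) for convex Lipschitz losses in dimension $p$ needs only $\widetilde O(\varepsilon^{-2}+p/\varepsilon)$ examples. Corollary 3 gives a bound of this form for every learnable problem.

## 2 Problem formulation

### 2.1 Preliminaries and notations

Examples are pairs $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$. Each $h\in\mathcal H$ has a loss function $\ell_h:\mathcal Z\to[0,1]$. For a distribution $D$, write $Df=\int f\,dD$, and define the optimal risk and the excess risk by
$$
V(D)=\inf_{h\in\mathcal H}D\ell_h,\qquad \mathcal E_D(h)=D\ell_h-V(D).
$$
The function $V$ is concave.

A *$(k,\varepsilon)$-learner* is a possibly randomized map $\mathcal A:\mathcal Z^k\to\mathcal H$ such that
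$$
\mathbb E_{S\sim D^k}\,\mathcal E_D(\mathcal A(S))\le\varepsilon\qquad\text{for every distribution }D\text{ on }\mathcal Z .
$$
Throughout, $0<\varepsilon\le10^{-3}$ and $0<\delta\le1/4$. Since a learner may ignore examples, we increase $k$ if necessary so that $k\ge1/\varepsilon$. We abbreviate
$$
\Lambda=\log_2(1/\varepsilon)+2,\qquad \Gamma=\log(\Lambda/\delta).
$$

### 2.2 Problem statement

We are given a $(k,\varepsilon)$-learner $\mathcal A$, an integer $B\ge1$, and a finite class $\mathcal W$ of functions $\mathcal X\to[0,B]$. The source distribution $P$ is arbitrary and unknown. The target distribution is $dQ=w\,dP$, where $w$ is an unknown function of $x$. Our only assumption is that
$$
P|w-w^\circ|\le\varepsilon\quad\text{for some }w^\circ\in\mathcal W. \tag{1}
$$
From independent labeled examples drawn from $P$ and covariates drawn from $Q$, we want to find $\hat h\in\mathcal H$ with $\mathcal E_Q(\hat h)=O(\varepsilon)$.

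Condition (1) accommodates infinite classes through covers. For example, take $\|\phi(x)\|\le1$ in $\mathbb R^p$ and $R\ge1$. The ratios $\min\{B,e^{\langle\theta,\phi(x)\rangle}\}$ with $\|\theta\|\le R$ have a uniform $\varepsilon$-cover with $\log|\mathcal W|\le p\log(3BR/\varepsilon)$.

We measure the error of a ratio $v$, and the distance between hypotheses, by
$$
\Delta(v)=P(\sqrt v-\sqrt w)^2,\qquad d(h,h')^2=Q(\ell_h-\ell_{h'})^2 .
$$

## 3 Algorithmic principles

With $O(B\log|\mathcal W|/\varepsilon)$ examples, we can find $\hat w$ with $\Delta(\hat w)=O(\varepsilon)$. Risks computed with $\hat w$ can then be wrong by $\sqrt\varepsilon$. We must recover the missing accuracy without improving $\hat w$.

### 3.1 Our approach

**Generating a list of candidates.** Rejection sampling keeps a random subset of a pool of $O(Bk)$ source examples. After a small truncation of $w$, the law of this subset under $w$ has $\chi^2$-divergence $e^{O(k\varepsilon)}$ from its law under $\hat w$. We therefore draw $e^{O(k\varepsilon)}$ subsets of the same pool using $\hat w$, and run $\mathcal A$ on each. The resulting list $\mathcal G$ is likely to contain a hypothesis that is good for $Q$.

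**Imputing the losses.** For any function $a_h$ of the covariates, the quantity
$$
P[\hat w(\ell_h-a_h)]+Q a_h \;=\; Q\ell_h+P[(w-\hat w)(a_h-\ell_h)] \tag{2}
$$
can be estimated from our data. The last term is a bias. To make it small, $a_h$ need not predict $\ell_h$ well. It suffices that the residual $a_h-\ell_h$ be nearly orthogonal to each function $v-\hat w$ with $v\in\mathcal W$. The relevant one has norm of order $\sqrt\varepsilon$, and we can enforce orthogonality to relative accuracy $\sqrt\varepsilon$. This leaves a bias of order $\varepsilon$.

**Preserving distances.** We also require that hypotheses with similar losses receive similar imputations. The fluctuations of the estimate of (2) are then controlled by the metric $d$.

**Selecting from the list.** A union bound over $\mathcal G$ would cost $\log|\mathcal G|/\varepsilon^2\approx k/\varepsilon$ examples. We show that the existence of $\mathcal A$ limits how many good hypotheses can be far apart. The size of $\mathcal G$ matters only at distances near $\sqrt\varepsilon$, where it costs about $\log|\mathcal G|/\varepsilon\approx k$ examples.

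### 3.2 Algorithm: list generation and loss imputation

**Algorithm 1.** The inputs are $\mathcal A,\mathcal W,B,\varepsilon,\delta$ and an integer $m$. Each step uses fresh data. In Steps 1 and 4, $\hat P$ averages over $Bm$ source examples and $\hat Q$ averages over $m$ target covariates.

1. **Fit the ratio.** For $v,v'\in\mathcal W$, with the convention $0/0=0$, let
$$
g=\frac{\sqrt v-\sqrt{v'}}{\sqrt v+\sqrt{v'}},\qquad \mu=\frac{\sqrt v+\sqrt{v'}}2,\qquad T(v,v')=\hat Qg-\hat P[\mu^2g].
$$
Choose $\hat w\in\arg\min_{v\in\mathcal W}\max_{v'\in\mathcal W}T(v',v)$.

2. **Build the list.** Put $\eta=112\varepsilon$, and let $\mathcal G$ initially contain one arbitrary hypothesis. Draw $\lceil\log_2(1/\delta)\rceil$ pools of $32Bk$ source examples. For each pool, perform $\lceil64e^{96k\eta}\rceil$ independent trials. A trial keeps each example independently with probability $\hat w(x)/(4B)$. If at least $k$ are kept, it runs $\mathcal A$ on the first $k$ and adds the output to $\mathcal G$.

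3. **Impute the losses.** Write $\ell(z)=(\ell_h(z))_{h\in\mathcal G}$. Let $\Phi$ be the following family of functions of $x\in\mathcal X$ and $b\in[0,1]^{\mathcal G}$:
$$
\pm\frac{(v(x)-\hat w(x))\,b_h}{2B}\quad(v\in\mathcal W,\ h\in\mathcal G),\qquad\quad \frac{\hat w(x)(b_h-b_{h'})^2}{4B}\quad(h,h'\in\mathcal G).
$$
Set $\pi_1(\varphi)=1$ for all $\varphi\in\Phi$. For $i=1,\dots,Bm$, define the function
$$
a^{i}(x)\in\arg\min_{b\in[0,1]^{\mathcal G}}\ \sum_{\varphi\in\Phi}\pi_i(\varphi)\,\varphi(x,b),
$$
then draw a source example $z_i=(x_i,y_i)$ and update
$$
Z_i(\varphi)=\varphi(x_i,a^i(x_i))-\varphi(x_i,\ell(z_i)),\qquad \pi_{i+1}(\varphi)=\pi_i(\varphi)\,(1+Z_i(\varphi)).
$$
Let $a=(a_h)_{h\in\mathcal G}$ be the average of $a^1,\dots,a^{Bm}$.

4. **Select.** Return a minimizer $\hat h$ over $\mathcal G$ of
$$
\hat R(h)=\hat P[\hat w(\ell_h-a_h)]+\hat Qa_h .
$$

## 4 Theoretical results

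### 4.1 Setting without shift

We begin with consequences of learnability for a single, arbitrary distribution $Q$. In this subsection we assume only that a $(k,\varepsilon)$-learner exists.

The first result says that replacing any part of $Q$ by sample points barely lowers the optimal risk.

**Proposition 1.** *Let $M=2k$, and let $z_1,\dots,z_M$ be independent draws from $Q$. For $0\le s\le M$, put*
$$
D_s=\frac1M\Big(\sum_{i\le s}\delta_{z_i}+(M-s)Q\Big).
$$
*Then $\mathbb E\,V(D_s)\ge V(Q)-\Lambda\varepsilon$.*

The proof is in Appendix F. For $s=M$ this concerns the minimal empirical risk. The corresponding argument of Shalev-Shwartz et al. (2010) uses a sample of size at least quadratic in $k$. We need a sample size proportional to $k$, which we obtain by applying the learner repeatedly.

**Theorem 2 (Entropy of nearly optimal hypotheses).** *There is an absolute constant $c_0\ge1$ with the following property. Let $r\ge\varepsilon$ and $\rho^2\ge c_0\Lambda r$. Suppose that $h_1,\dots,h_N\in\mathcal H$ satisfy $\mathcal E_Q(h_j)\le r$ for all $j$, and $d(h_j,h_{j'})\ge\rho$ for all $j\ne j'$. Then*
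$$
\log N\le k\left(\frac{c_0\Lambda r}{\rho}\right)^2 .
$$

The proof is in Appendix G. Some restriction $\rho^2\gtrsim r$ is necessary. Consider a class containing one hypothesis with identically zero loss, and infinitely many others whose losses under $Q$ are independent Bernoulli$(r)$ variables. This class is trivially learnable, yet it has an infinite packing at distance $\sqrt{2r(1-r)}$.

**Corollary 3 (ERM over a finite subclass).** *Let $\mathcal G\subseteq\mathcal H$ be a fixed finite set containing a hypothesis with excess risk at most $\varepsilon$. For an absolute constant $C$, ERM over $\mathcal G$ with*
$$
m\ge C\Big(k\Lambda^4\Gamma+\frac{\Lambda\log|\mathcal G|}{\varepsilon}\Big)
$$
*examples from $Q$ has excess risk at most $2\varepsilon$, with probability at least $1-\delta$.*

The proof is in Appendix H.

### 4.2 Covariate shift setting

**Theorem 4 (Main result: learning under unknown covariate shift).** *There is an absolute constant $C$ with the following property. Let $\mathcal A$ be a $(k,\varepsilon)$-learner, suppose that (1) holds, and let*
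$$
m\ge C\Big(k\Lambda^4\Gamma+\frac{\log(|\mathcal W|/\delta)}{\varepsilon}\Big).
$$
*Then Algorithm 1 uses at most $4Bm$ labeled source examples and $2m$ unlabeled target examples. With probability at least $1-4\delta$, its output satisfies $\mathcal E_Q(\hat h)\le6000\,\varepsilon$.*

The proof is in Appendix H. We have not optimized the constants. The complexities of the learning problem and of the ratio class enter additively, and the learning problem enters only through $k$.

Theorem 4 concerns learners with outputs in $\mathcal H$, possibly randomized. Suppose instead that $\mathcal A$ is improper, that its outputs have losses in $[0,1]$, and that the positive part of its excess risk has mean at most $\varepsilon$. Then the same conclusion holds with $k\Lambda^4\Gamma$ replaced by $(k/\varepsilon)\log(1/\delta)$; see the end of Appendix H. The dependence on $\mathcal W$ is unchanged.

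Applying Theorem 4 at accuracy $\varepsilon/6000$, with ERM and with averaged stochastic gradient descent as the learner, gives the following.

**Corollary 5.** *Suppose that $w\in\mathcal W$. At any fixed confidence level, target excess risk $\varepsilon$ is attainable from the following total numbers of examples:*

- *$\widetilde O(Bd_{\rm VC}/\varepsilon^2)+O(B\log|\mathcal W|/\varepsilon)$, for agnostic binary classification with VC dimension $d_{\rm VC}\ge1$;*
- *$\widetilde O(B/\varepsilon^2)+O(B\log|\mathcal W|/\varepsilon)$, for convex $1$-Lipschitz losses on a Euclidean unit ball of any dimension.*

Here $\widetilde O$ hides only powers of $\log(1/\varepsilon)$.

We turn to lower bounds. The sample complexity without shift must appear in any such bound: if $1\in\mathcal W$, a procedure for our problem is in particular an ordinary learner. The next result shows that the second term is also needed.

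**Theorem 6 (Lower bound).** *Let $B\ge2$ and $p\ge81$ be integers. Let $\mathcal H$ consist of the two constant binary classifiers, with the zero-one loss. There are a domain $\mathcal X$ and a class $\mathcal W$ of $2p$ functions bounded by $B$ for which the following holds. Consider any procedure that knows the target covariate distribution and draws*
$$
n\le \frac{B\log p}{16\varepsilon}
$$
*source examples. On some instance with $w\in\mathcal W$, its excess risk exceeds $\varepsilon$ with probability at least $1/3$.*

Finally, Step 3 uses the labels, and a correction by weights alone cannot replace it. By an *importance weighting method* we mean one that computes real weights $\gamma_1,\dots,\gamma_n$ from the source and target covariates in any way, and then minimizes $\sum_i\gamma_i\ell_h(z_i)$, breaking ties uniformly. This includes plug-in ratio estimates, clipped weights, resampling followed by ERM, and kernel mean matching (Huang et al., 2007).

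**Proposition 7 (Importance weighting is suboptimal).** *For the same two hypotheses and every $p\ge2$, there is a class $\mathcal W$ of $p$ functions bounded by $2$ for which the following holds. Consider any importance weighting method with $n$ source examples and $m$ target covariates, where*
$$
n\le\frac{\sqrt p}{288\log(p+1)},\qquad m\le\frac{\log p}{8\varepsilon^2}.
$$
*On some instance with $w\in\mathcal W$, its excess risk exceeds $\varepsilon$ with probability at least $1/3$.*

Both proofs are in Appendix I. For example, when $\log|\mathcal W|\asymp1/\varepsilon$, importance weighting needs $\Omega(\varepsilon^{-3})$ examples, whereas Algorithm 1 needs $\widetilde O(\varepsilon^{-2})$.

## 5 Discussion and future work

For every learnable problem with bounded loss, an unknown likelihood ratio adds $O(B\log|\mathcal W|/\varepsilon)$ examples to the $\widetilde O(Bk)$ cost of transferring a learner. No smaller additive term holds in general.

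Our result concerns sample complexity only. Algorithm 1 enumerates $\mathcal W$ and calls $\mathcal A$ exponentially many times, and we do not know whether an efficient reduction can match its guarantee. We also do not know whether the logarithmic factors multiplying $k$ are needed, or whether the extra factor $1/\varepsilon$ for improper learners can be removed. The joint trade-off among labeled source, unlabeled source and unlabeled target examples also remains to be determined for general learnable problems.

---

## A Further related work

Step 1 is a two-sample version of estimator selection by robust Hellinger tests (Baraud, 2011; Baraud and Birgé, 2018).

Hopkins et al. (2022) build a finite list by running a learner on many modifications of one sample. In Step 2 the number of modifications is set by a change of measure, as in the analysis of importance sampling by Chatterjee and Diaconis (2018).

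Step 3 enforces a form of outcome indistinguishability (Dwork et al., 2021) for loss vectors. It does so online, in the manner of Gupta et al. (2022), using the multiplicative update of Cesa-Bianchi et al. (2007). Identity (2) is the usual doubly robust identity.

The proof of Theorem 6 hides one informative coordinate among many. This is the standard device behind second-order lower bounds in sparse models (Cai and Guo, 2017; Gu et al., 2026).

## B Notation and conventions

The letter $C$ denotes absolute constants whose value may change between occurrences. We assume that all infima over $\mathcal H$ are measurable, as is the case when $\mathcal H$ is countable or the losses are continuous on a separable $\mathcal H$. The minimization in Step 3 is a convex quadratic program, and we take its solution of least norm.

Each step of Algorithm 1 is analyzed conditionally on the earlier steps. Since $(\sqrt u-\sqrt{u'})^2\le|u-u'|$, condition (1) gives $\Delta(w^\circ)\le\varepsilon$. Since $u\le2u'+2(\sqrt u-\sqrt{u'})^2$, every $f$ with $|f|\le1$ satisfies
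$$
Qf^2\le2P[\hat wf^2]+2\Delta(\hat w),\qquad P[\hat wf^2]\le2Qf^2+2\Delta(\hat w). \tag{3}
$$
The standard inequalities that we cite are stated in Appendix J.

## C Fitting the ratio

**Lemma 8.** *If $m\ge30\log(|\mathcal W|/\delta)/\varepsilon$, then $\Delta(\hat w)\le\eta=112\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Fix $v,v'\in\mathcal W$, and write $s=\sqrt v$, $s'=\sqrt{v'}$ and $\omega=\sqrt w$. We first show that, pointwise,
$$
(\omega^2-\mu^2)g\ \ge\ \tfrac14(\omega-s')^2-5(\omega-s)^2. \tag{4}
$$
There are three cases.

- If $\mu=0$, the left side is zero and the right side is nonpositive.
- If $\mu>0$ and $\omega\le4\mu$, the left side equals $\frac14(1+\omega/\mu)\big[(\omega-s')^2-(\omega-s)^2\big]$. The prefactor lies in $[1/4,5/4]$, which gives (4).
- If $\omega>4\mu$, then $s,s'<\omega/2$. The left side is at least $-\omega^2$, and the right side is at most $\omega^2/4-5\omega^2/4=-\omega^2$.

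Integrating (4) gives $\mathbb ET(v,v')\ge\Delta(v')/4-5\Delta(v)$.

The statistic $T(v,v')$ is a sum of independent terms bounded by $1/m$. We have $\mu^4g^2\le B(s-s')^2/4$ and $\omega^2g^2\le2(s-s')^2+2(\omega-s)^2$. Hence the second moments of the terms sum to
$$
\frac{Qg^2}{m}+\frac{P[\mu^4g^2]}{Bm}\le\frac{7(\Delta(v)+\Delta(v'))}{m}.
$$
Take $v=w^\circ$ and $\lambda=\log(|\mathcal W|/\delta)$. Apply Lemma 12(a), a union bound over $v'$, and the inequality $\sqrt{uu'}\le u/8+2u'$. With probability at least $1-\delta$, every $v'\in\mathcal W$ satisfies
$$
T(w^\circ,v')\ge\frac{\Delta(v')}4-5\varepsilon-\frac{\varepsilon+\Delta(v')}8-\frac{30\lambda}m\ge\frac{\Delta(v')}8-7\varepsilon .
$$
Since $T$ is antisymmetric, $\max_{v'}T(v',w^\circ)\le7\varepsilon$. The choice of $\hat w$ then gives $T(w^\circ,\hat w)\le7\varepsilon$, so $\Delta(\hat w)\le112\varepsilon$. ∎

## D The list of candidates

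**Lemma 9.** *We always have $\log|\mathcal G|\le C(k\varepsilon+\log(1/\delta))$. If $\Delta(\hat w)\le\eta$, then with probability at least $1-\delta$ some $h^\circ\in\mathcal G$ has $\mathcal E_Q(h^\circ)\le1000\varepsilon$.*

*Proof.* The size bound follows by counting trials, since $k\varepsilon\ge1$.

*Truncation.* Let $w'=\min\{w,4\hat w\}$. Where $w>4\hat w$, we have $w\le4(\sqrt w-\sqrt{\hat w})^2$. Hence $c:=Pw'\ge1-4\eta\ge1/2$. Define $dQ'=(w'/c)\,dP$. Since $Q\ge cQ'$, every $[0,1]$-valued $f$ has $|Qf-Q'f|\le1-c\le4\eta$. Therefore
$$
\mathcal E_Q(h)\le\mathcal E_{Q'}(h)+8\eta\qquad\text{for all }h .
$$

*An ideal trial.* Consider one pool, of size $N=32Bk$. An actual trial keeps example $i$ with probability $q_i=\hat w(x_i)/(4B)\le1/4$. Define an ideal trial by using $p_i=w'(x_i)/(4B)\le1$ instead. Call a trial successful if it produces a hypothesis with $\mathcal E_Q\le1000\varepsilon$.

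Averaging over the pool, an ideal trial keeps a binomial number of examples, with mean $8kc\ge4k$. By Lemma 12(b), it keeps fewer than $k$ with probability at most $e^{-k/2}\le1/32$. Given that it keeps at least $k$, the first $k$ are independent draws from $Q'$. By Markov's inequality, the output then has $\mathcal E_{Q'}>32\varepsilon$ with probability at most $1/32$. Since $32\varepsilon+8\eta\le1000\varepsilon$, an ideal trial succeeds with probability at least $15/16$.

*Change of measure.* Let $\mathsf p$ and $\mathsf q$ be the success probabilities of an ideal and an actual trial, conditional on the pool. Markov's inequality gives $\Pr(\mathsf p<1/2)\le1/8$. By the Cauchy–Schwarz inequality,
$$
\mathsf p^2\le\chi\,\mathsf q,\qquad\text{where }\ \chi=\prod_{i=1}^N\Big(1+\frac{(p_i-q_i)^2}{q_i(1-q_i)}\Big).
$$
If $q_i=0$ then $p_i=0$, and the corresponding factor is read as $1$.

Since $(w'-\hat w)^2\le9\hat w(\sqrt w-\sqrt{\hat w})^2$, the $i$th factor is at most $1+3\big(\sqrt{w(x_i)}-\sqrt{\hat w(x_i)}\big)^2/B$. Thus $\mathbb E\chi\le e^{3N\eta/B}=e^{96k\eta}$, and $\Pr(\chi>8e^{96k\eta})\le1/8$.

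With probability at least $3/4$, the pool therefore has $\mathsf q\ge e^{-96k\eta}/32$. In that case all of its trials fail with probability at most $e^{-2}$. Each pool yields a success with probability at least $\frac34(1-e^{-2})>\frac12$. The pools are independent, and the claim follows. ∎

## E Imputing the losses

**Lemma 10.** *Suppose that $\Delta(\hat w)\le\eta$ and $m\ge2\log(|\Phi|/\delta)/\varepsilon$. With probability at least $1-\delta$, for all $h,h'\in\mathcal G$,*
$$
\big|P[(w-\hat w)(a_h-\ell_h)]\big|\le907\varepsilon, \tag{5}
$$
$$
P[\hat w(a_h-a_{h'})^2]\le3P[\hat w(\ell_h-\ell_{h'})^2]+8\varepsilon . \tag{6}
$$

*Proof.* We have $|Z_i(\varphi)|\le1/2$, so all weights stay positive. The true loss vector $\ell(z_i)$ is feasible in the minimization defining $a^i(x_i)$. Hence $\sum_\varphi\pi_i(\varphi)Z_i(\varphi)\le0$, and the total weight never increases. In particular, $\pi_{Bm+1}(\varphi)\le|\Phi|$ for every $\varphi$.

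Let $\mathbb E_i$ denote expectation given $z_1,\dots,z_{i-1}$, which determine $a^i$. For $|u|\le1/2$ we have $1/(1+u)\le1-u+2u^2$. Thus, for fixed $\varphi$,
$$
\mathbb E_i\frac1{1+Z_i}\le\exp\big(-\mathbb E_i[Z_i-2Z_i^2]\big).
$$
It follows that $\exp\big(\sum_i\mathbb E_i[Z_i-2Z_i^2]\big)/\pi_{Bm+1}(\varphi)$ has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $\varphi\in\Phi$ satisfies
$$
\frac1{Bm}\sum_{i=1}^{Bm}\mathbb E_i\big[Z_i(\varphi)-2Z_i(\varphi)^2\big]\le\frac{2\log(|\Phi|/\delta)}{Bm}\le\frac\varepsilon B. \tag{7}
$$

*Bias.* Apply (7) to the two functions indexed by $w^\circ$ and $h$. Since $|a^i_h-\ell_h|\le1$,
$$
\big|P[(w^\circ-\hat w)(a_h-\ell_h)]\big|\le2\varepsilon+\frac{P(w^\circ-\hat w)^2}{B}.
$$
Both ratios are bounded by $B$, so
$$
P(w^\circ-\hat w)^2\le4B\,P(\sqrt{w^\circ}-\sqrt{\hat w})^2\le8B(\varepsilon+\eta)=904B\varepsilon .
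$$
By (1), replacing $w^\circ$ with $w$ costs at most $\varepsilon$. This proves (5).

*Distances.* Let $\alpha$ be the average over $i$ of $P[\hat w(a^i_h-a^i_{h'})^2]$, and let $\beta=P[\hat w(\ell_h-\ell_{h'})^2]$. Apply (7) to the function indexed by $(h,h')$. Using $\hat w\le B$, and $(u-u')^2\le u+u'$ for $u,u'\in[0,1]$, we get
$$
\frac{\alpha-\beta}{4B}-\frac{\alpha+\beta}{8B}\le\frac\varepsilon B .
$$
Thus $\alpha\le3\beta+8\varepsilon$. By Jensen's inequality the left side of (6) is at most $\alpha$. ∎

## F Proof of Proposition 1

Put $\psi(s)=V(Q)-\mathbb EV(D_s)$. Since the losses lie in $[0,1]$, we have $\psi(s)\le s/M$.

Fix $s$, and generate a sample $S\sim D_s^k$ as follows. Draw indices $i_1,\dots,i_k$ independently and uniformly from $\{1,\dots,M\}$. For each $t$, use the example $z_{i_t}$ if $i_t\le s$, and a fresh draw from $Q$ otherwise. Let $h=\mathcal A(S)$, and define
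$$
I=\{i_1,\dots,i_k\}\cap\{1,\dots,s\},\qquad D_I=\frac1M\Big(\sum_{i\in I}\delta_{z_i}+(M-|I|)Q\Big).
$$

Condition on the indices, on $S$, and on the randomness of $\mathcal A$. This fixes $h$, while the points $z_i$ with $i\le s$ and $i\notin I$ remain independent draws from $Q$. Therefore
$$
\mathbb E[D_s\ell_h]=\mathbb E[D_I\ell_h]\ge\mathbb EV(D_I)=V(Q)-\mathbb E\psi(|I|).
$$
The last equality holds because $I$ is independent of $z_1,\dots,z_M$.

The guarantee of $\mathcal A$, applied to each realization of $D_s$, gives $\mathbb E[D_s\ell_h]\le V(Q)-\psi(s)+\varepsilon$. Combining the two bounds,
$$
\psi(s)\le\varepsilon+\mathbb E\psi(|I|),\qquad\text{where }\ \mathbb E|I|\le\frac{ks}M=\frac s2 .
$$
By induction on $j$, it follows that $\psi(s)\le j\varepsilon+2^{-j}s/M$ for all $s$ and all $j\ge0$. Taking $j=\lceil\log_2(1/\varepsilon)\rceil$ gives $\psi(s)\le\Lambda\varepsilon$. ∎

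## G Proof of Theorem 2

Let $K\ge1$ be the constant of Lemma 13. Set
$$
K_1=82K,\qquad c_0=14K_1,\qquad M=2k,\qquad R=2\Lambda r .
$$
The hypothesis on $\rho$ reads $\rho^2\ge7K_1R$. Write $\ell_j=\ell_{h_j}$. We may assume $N\ge2$. We first treat the case
$$
\log N\le M\rho^2/24. \tag{8}
$$

**A random perturbation of $Q$.** Draw $z_1,\dots,z_M$ independently from $Q$, and let $U$ be their empirical distribution. With independent uniform signs $\sigma_i$, define
$$
D=\frac1M\sum_{i=1}^M\Big(\frac{1+\sigma_i}2\,\delta_{z_i}+\frac{1-\sigma_i}2\,Q\Big),\qquad \bar D=\mathbb E_\sigma D=\frac{U+Q}2 .
$$
Given the signs, $D$ is distributed as $D_s$ for some $s$. Proposition 1 and the concavity of $V$ give
$$
V(Q)-\Lambda\varepsilon\le\mathbb EV(D)\le\mathbb EV(\bar D)\le V(Q).
$$
Consider the following functions of $z_1,\dots,z_M$:
$$
X_0=V(\bar D)-\mathbb E_\sigma V(D),\qquad X_j=\bar D\ell_j-V(\bar D)\quad(1\le j\le N).
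$$
All are nonnegative. By the preceding inequalities, each has mean at most $r+\Lambda\varepsilon\le R$.

**Fixing the sample.** Each of the following events fails with probability at most $1/4$.

1. $X_0\le4R$. This follows from Markov's inequality.
2. The set $\mathcal J=\{j\ge1:X_j\le16R\}$ has more than $3N/4$ elements. This follows from two applications of Markov's inequality.
3. $U(\ell_j-\ell_{j'})^2\ge\rho^2/2$ for all $j\ne j'$. By Lemma 12(b) and (8), the failure probability is at most $\frac12N^2e^{-M\rho^2/8}\le\frac1{2N}$.

Fix a sample on which all three hold.

**Bounding a Rademacher average.** For $j\in\mathcal J$, since $0\le Q\ell_j-V(Q)\le r$,
$$
\begin{aligned}
V(D)\le D\ell_j&=\bar D\ell_j+\frac1{2M}\sum_i\sigma_i\big(\ell_j(z_i)-Q\ell_j\big)\\
&\le V(\bar D)+16R+\frac r2+\frac1{2M}\sum_i\sigma_i\ell_j(z_i)-\frac{V(Q)}{2M}\sum_i\sigma_i .
\end{aligned}
$$
Minimize over $j\in\mathcal J$ and average over the signs. By the symmetry of the signs,
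$$
\mathbb E_\sigma\max_{j\in\mathcal J}\frac1M\sum_i\sigma_i\ell_j(z_i)\le2X_0+32R+r\le41R .
$$

**Applying Sudakov minoration.** The vectors $(\ell_j(z_i)/M)_{i\le M}$, for $j\in\mathcal J$, have entries bounded by $1/M$ and pairwise Euclidean distances at least $\rho/\sqrt{2M}$. There are more than $3N/4\ge\sqrt N$ of them. Lemma 13 gives
$$
\min\Big\{\rho\sqrt{\frac{\log N}M},\ \rho^2\Big\}\le K_1R .
$$
Since $\rho^2>K_1R$, we conclude that
$$
\log N\le\frac{K_1^2MR^2}{\rho^2}\le k\Big(\frac{c_0\Lambda r}\rho\Big)^2. \tag{9}
$$

**Removing assumption (8).** Suppose that (8) fails. Keep only $N_0=\lfloor e^{M\rho^2/24}\rfloor$ of the hypotheses. Because $k\varepsilon\ge1$, we have $M\rho^2\ge24$, so $N_0\ge2$ and $\log N_0\ge M\rho^2/48$. The first inequality in (9), applied to this subfamily, gives $\rho^4\le48K_1^2R^2$. This contradicts $\rho^2\ge7K_1R$. ∎

## H Proofs of Corollary 3 and Theorem 4

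Both results use the following consequence of Theorem 2.

**Lemma 11 (Fluctuations are dominated by excess risk).** *Let $\mathcal G\subseteq\mathcal H$ be finite. Suppose that the random variables $(\Xi(h))_{h\in\mathcal G}$ satisfy, for all $h,h'\in\mathcal G$ and $\lambda>0$,*
$$
\Pr\left(|\Xi(h)-\Xi(h')|>100\sqrt{\frac{(d(h,h')^2+\varepsilon)\lambda}m}+\frac{100\lambda}m\right)\le2e^{-\lambda}. \tag{10}
$$
*Let $m\ge C_1(k\Lambda^4\Gamma+\Lambda\log|\mathcal G|/\varepsilon)$, for a sufficiently large absolute constant $C_1$. Then with probability at least $1-\delta$, for all $h,h'\in\mathcal G$,*
$$
|\Xi(h)-\Xi(h')|\le\tfrac12\max\{\mathcal E_Q(h),\mathcal E_Q(h'),\varepsilon\}.
$$

*Proof.* Consider the radii $r=2^i\varepsilon$ for $0\le i\le\lceil\log_2(1/\varepsilon)\rceil$. There are at most $\Lambda$ of them. Let $\mathcal G_r=\{h\in\mathcal G:\mathcal E_Q(h)\le r\}$. It suffices to show that $\Xi$ varies by at most $r/4$ on every nonempty $\mathcal G_r$. Indeed, for a given pair we can then use the smallest radius that is at least the maximum in the statement, and this radius is at most twice that maximum.

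Fix $r$. Put $\rho_j=2^j\sqrt{c_0\Lambda r}$, and let $J\ge0$ be the least integer with $\rho_J>1$. Then $J+1\le\Lambda$. Set $\mathcal N_{-1}=\mathcal G_r$, and for $0\le j\le J$ let $\mathcal N_j$ be a maximal $\rho_j$-separated subset of $\mathcal N_{j-1}$. The set $\mathcal N_J$ is a single point.

Link each point of $\mathcal N_{j-1}$ to a nearest point of $\mathcal N_j$, which lies within distance $\rho_j$. Apply (10) to each of these level-$j$ links, with
$$
\lambda_j=\log\big(2\Lambda^2|\mathcal N_{j-1}|/\delta\big).
$$
By a union bound over all radii, levels and links, and since $\rho_j^2\ge\varepsilon$, with probability at least $1-\delta$ every level-$j$ link changes $\Xi$ by at most
$$
C\Big(\rho_j\sqrt{\lambda_j/m}+\lambda_j/m\Big). \tag{11}
$$

*Levels $j\ge1$.* If $|\mathcal N_{j-1}|=1$, the only link joins a point to itself. Otherwise, Theorem 2 at scale $\rho_{j-1}$ gives
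$$
\lambda_j\le C\Gamma\log|\mathcal N_{j-1}|\le C\Gamma k\Lambda^2r^2/\rho_j^2 .
$$
Since $\rho_j^2\ge\Lambda r$, the quantity (11) is at most
$$
Cr\Big(\Lambda\sqrt{\Gamma k/m}+\Lambda\Gamma k/m\Big)\le\frac r{16\Lambda}
$$
when $C_1$ is large. These levels contribute at most $r/16$ in total.

*Level $0$.* Here $\lambda_0\le\log|\mathcal G|+C\Gamma$. Since $k\ge1/\varepsilon$, the assumption on $m$ gives $\Lambda\lambda_0/m\le C\varepsilon/C_1$. Because $r\ge\varepsilon$, the quantity (11) is at most $r/16$ when $C_1$ is large.

Following the links, every value of $\Xi$ on $\mathcal G_r$ is within $r/8$ of its value at the single point of $\mathcal N_J$. ∎

**Proof of Corollary 3.** Let $\Xi(h)$ be the empirical risk of $h$ minus $Q\ell_h$. Lemma 12(a) gives (10). On the event of Lemma 11, an empirical minimizer $\hat h$ satisfies
$$
\mathcal E_Q(\hat h)\le\varepsilon+\tfrac12\max\{\mathcal E_Q(\hat h),\varepsilon\}.
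$$
Hence $\mathcal E_Q(\hat h)\le2\varepsilon$. ∎

**Proof of Theorem 4.** Steps 1, 3 and 4 each use $Bm$ source examples. Step 2 uses $32Bk\lceil\log_2(1/\delta)\rceil\le Bm$. Steps 1 and 4 each use $m$ target covariates.

We have $\log|\mathcal G|\le C(k\varepsilon+\log(1/\delta))$ and $|\Phi|\le2|\mathcal W||\mathcal G|+|\mathcal G|^2$. Together with $k\ge1/\varepsilon$, this shows that $m$ meets the requirements of Lemmas 8, 10 and 11. With probability at least $1-3\delta$, the conclusions of Lemmas 8, 9 and 10 all hold. Condition on such an outcome of Steps 1–3.

Let $\Xi(h)=\hat R(h)-\mathbb E\hat R(h)$. By (2) and (5),
$$
|\mathbb E\hat R(h)-Q\ell_h|\le907\varepsilon\qquad\text{for all }h\in\mathcal G .
$$

We now check (10). Fix $h,h'$, and put $f=\ell_h-\ell_{h'}$ and $f'=a_h-a_{h'}$. The difference $\hat R(h)-\hat R(h')$ is a sum of independent terms bounded by $2/m$. Their second moments sum to $1/m$ times
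$$
\begin{aligned}
\frac{P[\hat w^2(f-f')^2]}B+Qf'^2
&\le2P[\hat wf^2]+4P[\hat wf'^2]+2\eta\\
&\le14P[\hat wf^2]+32\varepsilon+2\eta\\
&\le28\,d(h,h')^2+3392\,\varepsilon .
\end{aligned}
$$
The first line uses $\hat w\le B$ and (3), the second uses (6), and the third uses (3) again. Lemma 12(a) now yields (10).

Let $h^\circ$ be the hypothesis from Lemma 9. Since $\hat R(\hat h)\le\hat R(h^\circ)$, Lemma 11 shows that with conditional probability at least $1-\delta$,
$$
\mathcal E_Q(\hat h)\le1000\varepsilon+2\cdot907\varepsilon+\tfrac12\max\{\mathcal E_Q(\hat h),1000\varepsilon\}.
$$
This implies $\mathcal E_Q(\hat h)\le6000\varepsilon$. ∎

**Improper learners.** Lemmas 8–10 and the verification of (10) do not require the outputs of $\mathcal A$ to lie in $\mathcal H$. In Lemma 9, Markov's inequality is applied to the positive part of the excess risk. In place of Lemma 11, apply (10) to all pairs in $\mathcal G$, using $d\le1$. This bounds all differences of $\Xi$ by $\varepsilon$, with probability at least $1-\delta$, once $m\ge C\log(|\mathcal G|/\delta)/\varepsilon^2$. The condition $m\ge C(k/\varepsilon)\log(1/\delta)$ ensures this.

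## I Proofs of Theorem 6 and Proposition 7

In both proofs $\mathcal Y=\{-1,1\}$. The worse of the two constant classifiers has excess risk $|\mathbb E_Qy|$.

**Proof of Theorem 6.** Let $\mathcal X=\{-1,1\}^p\cup\{\bot\}$, $\tau=\sqrt{2\varepsilon}\le1/2$ and $\theta=2/B$. Let $P_0$ put mass $1-\theta$ on $(\bot,1)$, and spread mass $\theta$ uniformly over $\{-1,1\}^p\times\mathcal Y$.

For $j\le p$ and $s\in\{-1,1\}$, define a source distribution and a ratio by
$$
\frac{dP_{j,s}}{dP_0}(x,y)=1+\tau x_j(s+y),\qquad w_{j,s}(x)=\frac1{\theta(1+s\tau x_j)}\qquad(x\ne\bot).
$$
At $\bot$, set the density to $1$ and the ratio to $0$. Then $0\le w_{j,s}\le B$. Let $\mathcal W$ consist of these $2p$ ratios.

In every instance the target covariates are uniform on the cube, so their distribution carries no information. Moreover, $\mathbb E[y\mid x]=\tau x_j/(1+s\tau x_j)$ on the cube, which gives
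$$
\mathbb E_Qy=-\frac{s\tau^2}{1-\tau^2}.
$$
The constant classifier $s$ therefore has excess risk at least $2\varepsilon$. A successful procedure must determine $s$.

Let $\bar P_s=\frac1p\sum_jP_{j,s}^n$. In $L^2(P_0)$, the densities of $P_{j,s}$ and $P_{j',s}$ have inner product $1$ if $j\ne j'$, and $1+2\theta\tau^2=1+8\varepsilon/B$ if $j=j'$. Hence
$$
\chi^2(\bar P_s\,\|\,P_0^n)=\frac{(1+8\varepsilon/B)^n-1}p\le p^{-1/2}.
$$
Each $\bar P_s$ is thus within total variation distance $\frac12p^{-1/4}$ of $P_0^n$. The two mixtures are within $p^{-1/4}\le1/3$ of each other. Any test between them errs with average probability at least $1/3$, and so it does on some instance. ∎

**Proof of Proposition 7.** Let the source covariates be uniform on $\{-1,1\}^p$. In instance $j$, let $y=x_j$ and $w_j(x)=1+2\varepsilon x_j$. Then $\mathbb E_Qy=2\varepsilon$, so the method succeeds only if it returns $+1$.

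Let $\xi_j\in\{-1,1\}^n$ collect the $j$th coordinates of the source covariates. In instance $j$, a method with weights $\gamma$ returns $+1$ with probability
$$
F(\gamma,\xi_j)=\tfrac12\mathbf 1[\langle\gamma,\xi_j\rangle>0]+\tfrac12\mathbf 1[\langle\gamma,\xi_j\rangle\ge0].
$$
The vectors $\xi_1,\dots,\xi_p$ are independent and uniform. By symmetry, $\mathbb EF(\gamma,\xi_j)=1/2$ for each fixed $\gamma$.

Let $\mathbb E_0$ denote expectation when the target covariates are also uniform. Let $L_j$ be the likelihood ratio of the target sample in instance $j$ with respect to this law. Then
$$
\mathbb E_0L_j=1,\qquad \mathbb E_0L_j^2=(1+4\varepsilon^2)^m\le\sqrt p .
$$
The weights do not depend on the labels. The success probability, averaged over $j$, is therefore at most
$$
\frac12+\mathbb E_0\sup_{\gamma\in\mathbb R^n}\sum_{j=1}^p\frac{L_j}p\Big(F(\gamma,\xi_j)-\frac12\Big).
$$

Condition on the target sample, which is independent of the $\xi_j$. Open and closed homogeneous halfspaces in $\mathbb R^n$ each have VC dimension $n$. Applying Lemma 14 to both classes, and then Jensen's inequality, bounds the last display by
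$$
\frac12+\sqrt{\frac{8n\log(p+1)\,\mathbb E_0L_1^2}{p}}\le\frac12+\sqrt{\frac{8n\log(p+1)}{\sqrt p}}\le\frac23 .
$$
Hence the method fails with probability at least $1/3$ on some instance. ∎

## J Helper lemmas

**Lemma 12 (Bernstein and Chernoff inequalities; Boucheron et al., 2013, Chapter 2).** *Let $\zeta_1,\dots,\zeta_n$ be independent real random variables.*

*(a) If $|\zeta_i|\le b$ and $\sum_i\mathbb E\zeta_i^2\le\nu$, then for every $\lambda>0$,*
$$
\Pr\Big(\sum_i(\zeta_i-\mathbb E\zeta_i)>\sqrt{2\nu\lambda}+2b\lambda\Big)\le e^{-\lambda}.
$$

*(b) If $\zeta_i\in[0,1]$ and $\nu=\sum_i\mathbb E\zeta_i$, then $\Pr\big(\sum_i\zeta_i\le\nu/2\big)\le e^{-\nu/8}$.*

**Lemma 13 (Sudakov minoration for Bernoulli processes; Talagrand, 2021, Section 6.4).** *There is an absolute constant $K\ge1$ with the following property. Let $t_1,\dots,t_N\in\mathbb R^M$ satisfy $\|t_j\|_\infty\le b$ for all $j$, and $\|t_j-t_{j'}\|_2\ge u$ for all $j\ne j'$. Then, for independent uniform signs $\sigma_i$,*
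$$
\mathbb E\max_{j\le N}\sum_{i=1}^M\sigma_it_{j,i}\ \ge\ \frac1K\min\Big\{u\sqrt{\log N},\ \frac{u^2}b\Big\}.
$$

**Lemma 14.** *Let $\mathcal F$ be a class of $\{0,1\}$-valued functions with VC dimension at most $n$. Let $\xi_1,\dots,\xi_p$ be independent and identically distributed, and let $c\in\mathbb R^p$. Then*
$$
\mathbb E\sup_{f\in\mathcal F}\sum_{j=1}^pc_j\big(f(\xi_j)-\mathbb Ef(\xi_j)\big)\le2\|c\|_2\sqrt{2n\log(p+1)} .
$$

*Proof.* By symmetrization, the left side is at most $2\,\mathbb E\sup_f\sum_j\sigma_jc_jf(\xi_j)$. Given the $\xi_j$, Sauer's lemma leaves at most $(p+1)^n$ distinct sums. Each is sub-Gaussian with variance proxy $\|c\|_2^2$, so their expected maximum is at most $\|c\|_2\sqrt{2n\log(p+1)}$. ∎
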